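# Gaining on Every Opponent through Social Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker seeds a message in a social network so that a target candidate gains ground on every opponent. Wilder and Vorobeychik isolated this objective as the hard term in the plurality margin of victory and proved that it is inapproximable to within $n^{1-\epsilon}$. It is also the objective of an attacker who wants to raise the target's Condorcet margin.

We determine its approximability on directed independent cascade networks with $n$ voters, $\ell$ opponents and $k$ seeds. Suppose that $\ell\ge n^{\alpha}$ and $\ell n^{\alpha}\le k\le n^{1-\alpha}$ for a constant $\alpha>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio attainable in randomized polynomial time is
$$\Theta\left(\min\left\{1,\ \frac{k^3}{n\,\ell^2\ln^2\ell}\right\}\right).$$
Deterministic networks admit a constant ratio throughout this range, so the lower bound is caused by the randomness of the cascade. We also show that $n^{1-\epsilon}$ inapproximability holds with only $O_\epsilon(\log n)$ candidates. For $k\ge\ell$, this number is optimal up to a $\log\log n$ factor. Finally, we obtain the optimal ratio $1-1/e-\epsilon$ for the full constructive plurality margin, with any number of candidates, whenever $k\ge C_\epsilon n^{1/3}$.

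## 1 Introduction

Social media allow an outside party to reach many voters by paying for only a few. Wilder and Vorobeychik [23] modeled this threat as a seeding problem. A message spreads from $k$ seeds, and every voter who receives it moves a target candidate up by one place.

With several opponents, they split the change in the plurality margin into two terms. The first counts the votes that the target gains, and it is submodular. The second measures the ground lost by whichever opponent finishes strongest. They proved that the second term is NP-hard to approximate to within $n^{1-\epsilon}$ (Theorem 4 of the arXiv version). Their algorithm therefore ignores this term, and obtains the ratio $\frac13(1-1/e)$ for the sum. Ignoring it is not always possible: if the attacker wants the target to win every pairwise contest, a term of this form is the entire objective.

Their hard instances are deterministic and rely on having many opponents relative to the budget. Real campaigns have far more seeds than opponents, and deterministic instances are then easy to approximate [21]. One might conclude that the hardness disappears for realistic budgets.

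We show that it persists when the cascade is random. The attacker is judged by the opponent against whom the campaign happens to do worst. Hence the campaign must be reliable against all opponents at once, and reliability can require many more seeds than there are opponents. The governing quantity is
$$\kappa=\frac{k^3}{n\,\ell^2\ln^2\ell}.$$

**Summary of main results:** We write MIN for the expected gain against the strongest opponent.

- When $\ell\ge n^\alpha$ and $\ell n^\alpha\le k\le n^{1-\alpha}$, it is NP-hard to approximate MIN with ratio $C_\alpha\kappa$ (if this is below 1) or with ratio $1-1/e+\epsilon$ (Theorem 1).
- When $k\ge C_\epsilon\ell\ln\ell$, a randomized polynomial-time algorithm attains the ratio $(1-1/e-\epsilon)\min\{1,\kappa/C_\epsilon\}$ (Theorem 2). The two bounds agree up to a constant, including the logarithms.
- MIN is NP-hard to approximate with ratio $n^{-1+\epsilon}$ even with $O_\epsilon(\log n)$ opponents and polynomially many seeds (Theorem 3). If $\ell=o(\log n/\log\log n)$ and $k\ge \ell$, the ratio $n^{-o(1)}$ is attainable (Theorem 4).
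- For $k\ge C_\epsilon n^{1/3}$, the ratio for the constructive plurality margin improves from $\frac13(1-1/e)$ to $1-1/e-\epsilon$, with any number of candidates (Theorem 5).

For example, with $n^{0.1}$ opponents and $n^{0.3}$ seeds, the optimal ratio is essentially $1-1/e$ on deterministic networks and $\Theta(n^{-0.3}/\ln^2 n)$ on general ones.

## 2 Related work

The model of [23] has been extended to scoring rules and threshold dynamics [7] and to messages about several candidates [4]. The approximation algorithms for seeding in these papers also maximize a submodular proxy, such as the target's expected score.

The hardness proof in [23] comes from robust influence maximization [13], which maximizes a minimum of expectations. That objective admits the ratio $1-1/e-\epsilon$ when $\ell$ is constant [5] and, more generally, when $\ell=o(k/\log^3k)$ [21]. Ours is the expectation of a minimum. The two coincide on deterministic networks. Our lower bounds hold where the former is approximable within a constant.

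Zhang et al. [24] study seeding with probabilistic guarantees, with an error that depends on how concentrated the cascade is. Sadeh et al. [19] and Spaeh et al. [20] bound its variance and tails in terms of the number of diffusion steps. We place no limit on that number.

Several of our tools are borrowed. Reverse searches were introduced to influence maximization by Borgs et al. [3], and Zhang [25] reserves part of the budget for random seeds in a fast algorithm based on them. We use the decision tree inequality of O'Donnell, Saks, Schramm and Servedio [17] to derive a differential inequality, as is done in percolation theory [9, 14]. We pair it with a relative entropy bound in the style of [8, 18]. Lemma 4 adapts the minimax argument for stable lotteries in committee selection [6, 15]. Layered, nearly critical networks were used by Benjamini, Schramm and Wilson [2] to construct Boolean functions whose inputs are rarely read, and a cube root also appears in their bounds.

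## 3 Problem formulation

The candidates are a target $c_*$ and opponents $c_1,\dots,c_\ell$, where $\ell\ge2$ unless stated otherwise. The voters are the $n$ nodes of a directed graph $(V,E)$, and each ranks all candidates. We write $V_c^i$ for the voters who put $c$ in place $i$.

**Social influence:** In a scenario $y$, each edge $e$ is live independently with probability $p_e$. The attacker chooses $S\subseteq V$ with $|S|\le k\le n$. A voter is influenced, or active, if a live path leads to it from $S$. An influenced voter swaps $c_*$ with the candidate directly above, if there is one. Let $f(S,y,A)$ count the influenced voters in $A$, and let $f(S,A)=\mathbb E_y f(S,y,A)$.

**Objectives:** Given groups $A_1,\dots,A_\ell\subseteq V$ and integer offsets $0\le d_j\le n$, define
$$m(S,y)=\min_j\big(f(S,y,A_j)+d_j\big),\qquad \mathrm{MIN}(S)=\mathbb E_y\,m(S,y).$$
This objective arises in two ways.

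First, take $A_j=V_{c_*}^2\cap V_{c_j}^1$ and $d_j=\max_i|V_{c_i}^1|-|V_{c_j}^1|$. The change in the plurality margin is
$$m_C(S,y)=f(S,y,V_{c_*}^2)+m(S,y),$$
and its expectation is $\mathrm{MOV}_C(S)$. Here $m$ is the hard term of [23].

Second, let $A_j$ contain the voters who rank $c_j$ directly above $c_*$. Let $n_j$ voters prefer $c_*$ to $c_j$, and put $d_j=n_j-\min_i n_i$. Then $m$ is the increase in $\min_j n_j$. The target is a Condorcet winner exactly when this minimum exceeds $n/2$.

Our hard instances have the same groups and offsets under both readings. Let $OPT=\max_{|S|\le k}\mathrm{MIN}(S)$. Clearly
$$OPT\le\overline{OPT}:=\max_{|S|\le k}\min_j\big(f(S,A_j)+d_j\big).$$

We call a ratio $\rho$ *NP-hard* if it is NP-hard to distinguish $OPT\ge T$ from $OPT\le\rho T$. Since MIN can be estimated by sampling, a randomized polynomial-time algorithm that beats such a ratio by a constant factor would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

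## 4 Elections with many candidates

### 4.1 Hardness

We give each opponent a coverage instance followed by an *amplifier*. The amplifier multiplies a cascade by a large factor, but occasionally lets it die. The chance of failure is exponentially small in the number of covered elements. A constant gap in coverage therefore decides whether all amplifiers succeed or some fail. The main difficulty is that the attacker may seed any node, including those inside an amplifier.

We use Feige's theorem [10] in the form stated in [16, Section 2]. Fix $0<\epsilon\le 1/200$. An instance consists of $O_\epsilon(k_0)$ sets, each of the same constant size $s$. It is NP-hard to distinguish two cases.

- YES: some $k_0$ disjoint sets cover the universe.
- NO: any $u\le2k_0$ sets cover at most a $1-(1-1/k_0)^u+\epsilon$ fraction of it.

We may assume that $k_0$ is large and that the universe has $sk_0$ elements. By duplicating elements, we may also assume $s\ge1/\epsilon$.

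For a multiple $b$ of $k_0$, a *block* consists of $b/k_0$ disjoint copies of the instance. It has a node for each set and each element, and an edge of probability 1 from each set to each of its elements. There are $N=sb$ elements and $O_\epsilon(b)$ nodes.

**Lemma 1.** *Consider $\ell$ disjoint components, each containing one block, and a budget $\ell b\le k\le(1+\epsilon)\ell b$. In the YES case, $k$ seeds can activate all elements. In the NO case, every seed set leaves at least $\epsilon\ell/2$ components poor. In a poor component, the number of elements covered by seeded sets, plus the number of other seeds, is at most $(1-1/e+5\epsilon)N$.*

*Proof.* The YES case is immediate. In the NO case, any $u$ sets in one copy cover at most a fraction
$$1-\frac2e+2\epsilon+\frac{u}{ek_0}.$$
For $u\le2k_0$, this follows from the tangent to $1-e^{-x}$ at $x=1$. For larger $u$, the bound exceeds 1. Summing over copies gives the same bound for a block, with $b$ in place of $k_0$.

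At least $\ell\big(1-\frac{1+\epsilon}{1+2\epsilon}\big)\ge\epsilon\ell/2$ components receive at most $(1+2\epsilon)b$ seeds. In each of them, the count in the lemma is at most $(1-1/e+3\epsilon)N+(1+2\epsilon)N/s$. ∎

We now define the amplifier. Its parameters are an integer $\lambda$ with $3\le\lambda\le N/100$ and a depth $1\le D\le n$. Put
$$\sigma=\frac\lambda N,\quad \mu=1+\frac\sigma2,\quad g=1+\frac{\sigma}{20},\quad \Gamma=g^D,\quad \Lambda=\lceil\lambda+\ln n\rceil .$$
Layer 0 consists of the $N$ elements of a block. For $1\le i\le D$, layer $i$ has
$$W_i=\lceil125\Lambda g^i/\sigma^2\rceil$$
nodes. Each node of layer $i-1$ has an edge of probability $\mu/W_i$ to each node of layer $i$. Summing the geometric series, layers $1,\dots,D$ contain at most $2600\Lambda\Gamma/\sigma^3$ nodes. Let $Z_i$ count the active nodes in layer $i$.

**Lemma 2.**

*(a) If all of layer 0 is active, then $\Pr[Z_D<N\Gamma/16]\le2e^{-0.75\lambda}$.*

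*(b) If the cascade starts from at most $0.66N$ nodes, in any layers, then $\Pr[Z_D<N]\ge\frac12e^{-0.67\lambda}$.*

*Proof.* (a) By monotonicity, assume that no later layer is seeded. Let $\theta_i=0.8\sigma g^{-i}$, and put $z=\min\{Z_i,\Lambda/\theta_i\}$ and $W=W_{i+1}$. Then $z/W\le\sigma/100$. Given $Z_i$, the variable $Z_{i+1}$ is binomial with mean at least
$$W(1-e^{-\mu z/W})\ge\mu z(1-\sigma/100).$$
A binomial variable $X$ satisfies $\mathbb E e^{-\theta X}\le\exp(-\theta(1-\theta/2)\,\mathbb EX)$. Since $\sigma\le0.01$, we have $\mu(1-\sigma/100)(1-0.4\sigma)\ge g$. Therefore
$$\mathbb E\big[e^{-\theta_{i+1}Z_{i+1}}\mid Z_i\big]\le e^{-\theta_iz}\le e^{-\theta_iZ_i}+e^{-\Lambda}.$$
Iterating gives $\mathbb Ee^{-\theta_DZ_D}\le e^{-0.8\lambda}+ne^{-\Lambda}\le2e^{-0.8\lambda}$. As $\theta_DN\Gamma/16=0.05\lambda$, Markov's inequality proves the claim.

(b) Suppose that $u_i$ starting nodes lie in layer $i$. Then $Z_{i+1}$ is at most $u_{i+1}$ plus the number of live edges leaving active nodes of layer $i$. With $W=W_{i+1}$, this gives
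$$\mathbb E\big[(1-\sigma)^{Z_{i+1}}\mid Z_i\big]\ge(1-\sigma)^{u_{i+1}}(1-\sigma\mu/W)^{WZ_i}.$$
Since $\mu^2/W\le\sigma/3$,
$$W\ln(1-\sigma\mu/W)\ge-\sigma\mu-\frac{\sigma^2\mu^2}{W}\ge-\sigma-\frac{\sigma^2}2-\frac{\sigma^3}3\ge\ln(1-\sigma).$$
By induction, $\mathbb E(1-\sigma)^{Z_D}\ge(1-\sigma)^{0.66N}\ge e^{-0.67\lambda}$. The left side is at most $\Pr[Z_D<N]+e^{-\lambda}$, and $e^{-\lambda}\le\frac12e^{-0.67\lambda}$ for $\lambda\ge3$. ∎

We assemble an election as follows. Take $\epsilon=1/200$, so that $1-1/e+5\epsilon<0.66$. Component $j$ is a block followed by an amplifier. Its last layer is $A_j$, whose voters rank $c_j$ first and $c_*$ second. Every other voter ranks $c_*$ first. All offsets are thus zero.

Choose the largest $D$ with $2600\Lambda\Gamma/\sigma^3\le n/(2\ell)$. Provided this $D$ is at least 1 and each block has at most $n/(2\ell)$ nodes, we can pad with isolated voters to exactly $n$. We then have
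$$\Gamma=\Omega\left(\frac{n\lambda^3}{\ell\Lambda N^3}\right).\tag{1}$$
The components are independent, so Lemmas 1 and 2 give
$$\text{YES:}\quad OPT\ge\frac{N\Gamma}{16}\big(1-2e^{-0.75\lambda}\big)^\ell,\tag{2}$$
$$\text{NO:}\quad OPT\le N+n\exp\big(-\ell e^{-0.67\lambda}/800\big).\tag{3}$$
For (3), note that $m(S,y)<N$ unless each of the at least $\ell/400$ poor components has $Z_D\ge N$.

**Theorem 1.** *For every $\alpha>0$ there is a constant $C$ with the following property. Let $\ell(n)$ and $k(n)$ be computable in polynomial time, with $\ell\ge n^\alpha$ and $\ell n^\alpha\le k\le n^{1-\alpha}$ for all large $n$. Consider MIN on instances with these parameters.*

*(a) If $C\kappa<1$ for all large $n$, the ratio $C\kappa$ is NP-hard.*

*(b) For every fixed $0<\epsilon<1/e$, the ratio $1-1/e+\epsilon$ is NP-hard.*

*Proof.* Given a coverage instance, choose $n$ polynomial in $k_0$ with $n^\alpha\ge2k_0/\epsilon$. Let $b=k_0\lfloor k/(\ell k_0)\rfloor$, so that $\ell b\le k\le(1+\epsilon)\ell b$. The blocks contain $O_\epsilon(k)\le n/2$ nodes in total.

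For (a), use the election above with $\lambda=\lceil1.4\ln\ell\rceil$. Then $3\le\lambda\le N/100$ for large $n$, while $\Lambda=O_\alpha(\lambda)$ and $N=\Theta(k/\ell)$. Hence $n\lambda^3/(\ell\Lambda N^3)=\Omega_\alpha(1/\kappa)$. If $C$ is large and $C\kappa<1$, this guarantees $D\ge1$, and (1) gives $\Gamma=\Omega_\alpha(1/\kappa)$.

We have $e^{-0.75\lambda}\le\ell^{-1.05}$, so the bound in (2) is at least $N\Gamma/32$. We also have $\ell e^{-0.67\lambda}=\Omega(\ell^{0.06})$, so the bound in (3) is at most $2N$. Their ratio is at most $64/\Gamma\le C\kappa$.

For (b), omit the amplifiers and let $A_j$ be the elements of block $j$. By Lemma 1, $OPT$ is either $N$ or at most $(1-1/e+5\epsilon)N$. Rescaling $\epsilon$ completes the proof. ∎

### 4.2 A matching algorithm

We next show that the amplifier is the worst case. Whether a voter is influenced can be decided by searching backwards until a seed is found. Our algorithm counts a voter only if this search is short and succeeds in a slightly weakened network. It also places seeds so that no single edge is examined by too many searches. We will see that influence of this kind is reliable, and that it makes up an $\Omega(\min\{1,\kappa\})$ share of all influence.

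We use two standard facts, whose short proofs are in the appendix. The *odds* of a probability $p$ are $p/(1-p)$. Scaling the odds leaves the probabilities 0 and 1 unchanged.

**Fact A** [17]. *Let $\omega$ be a vector of independent bits. Let $X\in\{0,1\}$ be computed by a decision tree that queries bit $i$ with probability $\delta_i$. For every monotone event $F$,*
$$|\mathrm{Cov}(X,1_F)|\le\sum_i\delta_i\,|\mathrm{Cov}(\omega_i,1_F)|.$$

**Fact B** (see [8]). *Let $0\le\eta\le1/2$, and obtain $q_i$ from $p_i$ by multiplying its odds by $e^{-\eta}$. Run a randomized decision tree on independent bits with probabilities $p_i$ or $q_i$. Let $Z$ be the expected number of queried bits that equal 1 under $q$. Every event $F$ determined by the run satisfies*
$$\sqrt{\Pr\nolimits_p[F]}\le\sqrt{\Pr\nolimits_q[F]}+\eta\sqrt Z.$$

Fix $0<\epsilon\le1/10$ and set
$$\beta=\frac{\epsilon k}{\ell},\qquad\zeta=\frac{\epsilon k}{n},\qquad R=\left\lfloor\frac{\epsilon\beta}{6\ln(\ell/\epsilon)}\right\rfloor,\qquad\eta=\frac1R .$$
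We assume $k\ge C\ell\ln\ell$, where $C=C(\epsilon)$ is large enough that $\eta\le\epsilon$ and $k\ge\epsilon^{-3}$. A *weakened scenario* $z$ is drawn after multiplying the odds of every edge by $e^{-\eta}$.

For a voter $a$, build a list $L(a,z)$ as follows. Start with $a$ alone. Using a fixed rule, repeatedly query a new edge from an unlisted node to a listed node, and append its tail if the edge is live. Stop when no such edge remains or the list has $R^2$ nodes.

Given a seed set, the *seeded search* builds the same list, checks each node as it is listed, and halts at the first seed. In that case it *hits*, and $a$ is influenced. If it stops with fewer than $R^2$ nodes and no hit, then $a$ is not influenced.

For $x\in\mathbb R_{\ge0}^V$, write $x(U)=\sum_{v\in U}x_v$. Let $L_{\le v}$ be the prefix of $L=L(a,z)$ ending at $v$. Define
$$h_j(x)=\sum_{a\in A_j}\mathbb E_z\big[1-e^{-x(L)}\big],\qquad r_{j,v}(x)=\sum_{a\in A_j}\mathbb E_z\big[1[v\in L]\,e^{-x(L_{\le v})}\big].$$
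Let $S_x$ contain each $v$ independently with probability $1-e^{-x_v}$. With these seeds, $h_j$ is the expected number of searches from $A_j$ that hit, and $r_{j,v}$ is the expected number that pass $v$ without hitting. The function $h_j$ is concave and nondecreasing, while $r_{j,v}$ is convex and nonincreasing.

First we bound the loss from weakening the network and truncating the searches. Put
$$\tau=\frac{2}{\zeta R^2}=O_\epsilon(1/\kappa),\qquad\gamma=\big(\sqrt{1+\tau}+\sqrt\tau\big)^{-2}.$$

**Lemma 3.** *If $x_v\ge\zeta$ for all $v$, then $h_j(x)\ge\gamma\,\mathbb E f(S_x,A_j)$.*

*Proof.* Fix $a\in A_j$ and run the seeded search with seeds $S_x$ in a weakened scenario. Let $H$ be the probability of a hit, and let $Z$ be the expected number of listed nodes. Each newly listed node is a seed with probability at least $1-e^{-\zeta}\ge\zeta/2$. Thus $H\ge\zeta Z/2$, or equivalently $Z/R^2\le\tau H$.

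Let $F$ be the event that the search hits or lists $R^2$ nodes. In the weakened network, $\Pr[F]\le H+Z/R^2\le(1+\tau)H$. In the true network, $F$ occurs whenever $a$ is influenced. Every live queried edge adds a node to the list. Treating $S_x$ as the tree's internal randomness, Fact B gives
$$\sqrt{\Pr[a\text{ is influenced}]}\le\sqrt{(1+\tau)H}+\sqrt{\tau H}.$$
Square this and sum over $a$. ∎

Next we show that $2\beta$ seeds per opponent suffice to spread the searches out.

**Lemma 4.** *For each $j$ there is $x^j\ge0$ with $x^j(V)\le2\beta$ such that every $x\ge x^j$ satisfies $\beta\,r_{j,v}(x)\le h_j(x)$ for all $v$.*

*Proof.* Let $x'$ maximize $h_j$ on $\{x\ge0:x(V)\le\beta\}$, and put $H=h_j(x')$. For a list $v_1,\dots,v_t$ with partial sums $s_i=x_{v_1}+\dots+x_{v_i}$,
$$\sum_ix_{v_i}e^{-s_i}\le\sum_i\big(e^{-s_{i-1}}-e^{-s_i}\big)=1-e^{-s_t}.$$
Hence $\sum_vx_vr_{j,v}(x)\le h_j(x)$ for every $x$. For any distribution $\nu$ on $V$, the choice $x=\beta\nu$ therefore gives $\sum_v\nu_vr_{j,v}(x)\le H/\beta$.

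This sum is convex in $x$ and linear in $\nu$. By the minimax theorem, a single $x''\ge0$ with $x''(V)\le\beta$ satisfies $r_{j,v}(x'')\le H/\beta$ for all $v$. Take $x^j=x'+x''$ and use monotonicity. ∎

The last lemma shows that the cascade rarely falls far below $h_j$.

**Lemma 5.** *Suppose that $\beta\,r_{j,v}(x)\le2h_j(x)$ for all $v$. Let $S$ contain each $v$ independently with probability $\min\{1,e^\eta x_v\}$. Then*
$$\Pr_{S,y}\big[f(S,y,A_j)<(1-\epsilon)h_j(x)\big]\le\epsilon/\ell.$$

*Proof.* Write $h=h_j(x)$ and assume $h>0$. Let $\omega$ have one bit per edge, saying whether it is live, and one per node, saying whether it is seeded. The event $F$ in the statement is decreasing in $\omega$.

Let $P_0$ be the product law with weakened edges and seed probabilities $\min\{1,x_v\}$. Obtain $P_t$ by multiplying all odds by $e^t$. Under $P_\eta$, the edges have their true probabilities and the seed probabilities are at most $\min\{1,e^\eta x_v\}$. It therefore suffices to bound $P_\eta(F)$. Differentiating the product law gives
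$$-\frac{d}{dt}P_t(F)=-\sum_i\mathrm{Cov}_t(\omega_i,1_F)=\sum_i|\mathrm{Cov}_t(\omega_i,1_F)|.\tag{4}$$

Fix $t\in[0,\eta]$ and draw $\omega\sim P_t$. Use an independent random mask to switch off bits so that the result $\omega'\le\omega$ has law $P_0$. Let $X$ count the voters in $A_j$ whose seeded search hits in $\omega'$. Since $1-\min\{1,x_v\}\le e^{-x_v}$, we have $\mathbb EX\ge h$. Every counted voter is influenced in $\omega$, so $X<(1-\epsilon)h$ on $F$. Consequently,
$$|\mathrm{Cov}(X,1_F)|\ge\epsilon h\,P_t(F).\tag{5}$$

Constant bits contribute nothing to (4). Any other queried bit belongs to a listed node $v$ with $x_v<1$, or to an edge entering such a node. A node is listed only if no earlier node is a seed. The expected number of searches that list this $v$ is thus at most $e^{x_v}r_{j,v}(x)\le6h/\beta$.

For a fixed mask, each search is a decision tree on $\omega$. Apply Fact A to each search, sum over $A_j$, and average over the mask, which is independent of $F$. Together with (4) and (5), this gives
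$$\epsilon h\,P_t(F)\le-\frac{6h}{\beta}\,\frac d{dt}P_t(F).$$
Integrating yields $P_\eta(F)\le\exp(-\epsilon\beta\eta/6)\le\epsilon/\ell$. ∎

> **Algorithm 1: ReliableSeeding**
>
> 1. Maximize $\min_j(h_j(x)+d_j)$ subject to $x(V)\le(1-2\epsilon)k$, and $x_v\ge\zeta$ and $\beta\,r_{j,v}(x)\le\frac32h_j(x)$ for all $j,v$.
> 2. Put each $v$ in $S$ independently with probability $\min\{1,e^\eta x_v\}$.
> 3. Return $S$ if $|S|\le k$, and the empty set otherwise.

**Theorem 2.** *For every $0<\epsilon<1/2$ there are a constant $C$ and a randomized polynomial-time algorithm with the following guarantee. If $k\ge C\ell\ln\ell$, it returns a set $S$ of at most $k$ seeds such that*
$$m(S,y)\ge\Big(1-\frac1e-\epsilon\Big)\min\Big\{1,\frac\kappa C\Big\}\,\overline{OPT}$$
*with probability at least $1-\epsilon$ over $S$ and $y$. The groups may overlap and may count a voter twice.*

*Proof.* We analyze Algorithm 1 with errors $O(\epsilon)$ and then rescale $\epsilon$. Lemmas 3–5 only sum over the members of one group, so they allow overlaps and repetitions.

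Let $S^*$ attain $\overline{OPT}$, and consider
$$x^*=(1-5\epsilon)1_{S^*}+\zeta1_V+\sum_jx^j.$$
Its total mass is at most $(1-2\epsilon)k$, so it is feasible by Lemma 4. Each member of $S^*$ lies in $S_{x^*}$ with probability at least $1-1/e-5\epsilon$. Every voter influenced by $S^*$ is reached by some member of $S^*$. Lemma 3 therefore gives, for every $j$,
$$h_j(x^*)+d_j\ge\gamma(1-1/e-5\epsilon)\,\overline{OPT}.\tag{6}$$

To implement Step 1, replace expectations over $z$ by sample averages. Both $h_j(x)$ and $r_{j,v}(x)$ are averages over $S_x$ of quantities defined for fixed seed sets. Apply Hoeffding's inequality and a union bound over $j$, $v$ and the $2^n$ seed sets. With probability $1-\epsilon$, polynomially many samples give additive error at most $\epsilon\zeta/(20\beta)$ simultaneously for all $x$.

If $A_j$ is nonempty, every feasible $x$ has $h_j(x)\ge\zeta/2$, because each voter is on its own list. If it is empty, $h_j$ and $r_{j,v}$ vanish. Hence $x^*$ is feasible for the sampled program, and each $h_j$ is estimated within a factor $1\pm\epsilon$. This program is convex, and the ellipsoid method solves it to inverse polynomial accuracy. Its solution $x$ satisfies the hypothesis of Lemma 5, and satisfies (6) up to a factor $1-O(\epsilon)$.

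In Step 2, $\mathbb E|S|\le e^\epsilon(1-2\epsilon)k\le(1-\epsilon)k$. Chebyshev's inequality gives $\Pr[|S|>k]\le1/(\epsilon^2k)\le\epsilon$. By Lemma 5 and a union bound over opponents, with total probability at least $1-3\epsilon$,
$$m(S,y)\ge\gamma\,(1-1/e-O(\epsilon))\,\overline{OPT}.$$
Finally, $\gamma\ge1-2\sqrt\tau$ and $\gamma\ge1/(2+4\tau)$. Since $\tau=O_\epsilon(1/\kappa)$, these imply $\gamma\ge(1-\epsilon)\min\{1,\kappa/C\}$ for large $C$. ∎

As $m\ge0$ and $\overline{OPT}\ge OPT$, the same guarantee holds for the expected value of $\mathrm{MIN}(S)$ after rescaling $\epsilon$. In the range of Theorem 1, the optimal ratio is therefore $\Theta(\min\{1,\kappa\})$, and it tends to $1-1/e$ as $\kappa\to\infty$.

## 5 Elections with few candidates

Theorem 1 uses polynomially many opponents. If we allow the good seed set to succeed only with probability $n^{-\epsilon}$, logarithmically many are enough to recover the full inapproximability factor of [23].

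**Theorem 3.** *For every $0<\epsilon<1$, the ratio $n^{-1+\epsilon}$ is NP-hard for MIN, even when $\ell=O_\epsilon(\log n)$ and $k=n^{\Omega(\epsilon)}$.*

*Proof.* Use the election of Section 4.1, whose coverage parameter remains $1/200$. Let $\lambda$ be a large constant depending on $\epsilon$, and set
$$b=k_0,\qquad n=N^{\lceil12/\epsilon\rceil},\qquad \ell=\lceil800e^{0.67\lambda}\ln n\rceil,\qquad k=\ell b.$$
The construction fits within $n$ voters for large $N$. By (1), $\Gamma=\Omega_\epsilon(n/(N^3\ln^2n))\ge n^{1-\epsilon/2}$.

In the NO case, (3) gives $OPT\le N+1$. In the YES case,
$$\big(1-2e^{-0.75\lambda}\big)^\ell\ge\exp\big(-4\ell e^{-0.75\lambda}\big)\ge\exp\big(-3204e^{-0.08\lambda}\ln n\big)\ge n^{-\epsilon/4}$$
once $\lambda$ is large enough. Thus (2) gives $OPT\ge Nn^{1-3\epsilon/4}/16$. ∎

Substantially fewer opponents cannot give polynomial hardness. The reason is that a successful cascade splits into at most $\ell$ disjoint trees, and we can optimize for each tree separately.

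**Theorem 4.** *For $k\ge\ell$, a randomized algorithm approximates MIN with ratio $\ell^{-O(\ell)}/\log n$ in time $\ell^{O(\ell)}\mathrm{poly}(n)$. In particular, if $\ell=o(\log n/\log\log n)$, the ratio $n^{-o(1)}$ is attainable in polynomial time.*

*Proof.* If some group is empty and has offset zero, then $OPT=0$. Otherwise, seeding one voter in each nonempty group shows that $OPT\ge1$. Let $S^*$ be optimal. Since $m$ is an integer in $[0,2n]$, some power of two $T\le2n$ satisfies
$$T\Pr[m(S^*,y)\ge T]=\Omega(OPT/\log n).$$

Let $J=\{j:d_j<T/2\}$. If $J$ is empty, every seed set has value at least $T/2$. Otherwise, add an auxiliary terminal for each $j\in J$, with an edge of probability $1/T$ from every voter in $A_j$. Terminals cannot be seeded. Let $Q(S)$ be the probability that $S$ reaches all terminals.

If $m(S,y)\ge T$, each terminal is reached independently with probability at least $1-e^{-1/2}>1/3$. In any scenario, all terminals are reached with probability at most $\min\{1,\min_{j\in J}f(S,y,A_j)/T\}\le2m(S,y)/T$. Hence
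$$Q(S^*)\ge3^{-\ell}\Pr[m(S^*,y)\ge T],\qquad\mathrm{MIN}(S)\ge TQ(S)/2.\tag{7}$$

For nonempty $I\subseteq J$, let $q_I(S)$ be the probability that some single seed reaches all terminals in $I$. This is a monotone submodular function. If $S^*$ reaches every terminal, a live forest rooted at $S^*$ partitions $J$, and its trees certify the events for the parts using disjoint edges.

The van den Berg–Kesten inequality [22] states that increasing events occur disjointly with probability at most the product of their probabilities. There are at most $\ell^\ell$ partitions, so some partition $\mathcal P$ has
$$\prod_{I\in\mathcal P}q_I(S^*)\ge\ell^{-\ell}Q(S^*).$$
In particular, each factor is at least $\ell^{-O(\ell)}/\mathrm{poly}(n)$, so sampling is accurate enough within the stated time.

The set $S^*$ splits into at most $2\ell$ sets of size at most $\lfloor k/\ell\rfloor$. The greedy algorithm attains $1-1/e$ for monotone submodular maximization [11]. Run on samples, it therefore finds, with high probability, a set $S_I$ of this size with $q_I(S_I)\ge q_I(S^*)/(4\ell)$. Increasing events are positively correlated [12], so
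$$Q\Big(\bigcup_{I\in\mathcal P}S_I\Big)\ge\prod_{I\in\mathcal P}q_I(S_I)\ge(4\ell^2)^{-\ell}Q(S^*).$$
By (7), this union has the claimed value. The algorithm tries every $T$ and $\mathcal P$ and returns the set with the best estimated value. ∎

## 6 The plurality margin

Our lower bounds do not apply to $\mathrm{MOV}_C$, where the submodular term guarantees a constant ratio. Our algorithm does apply, and the submodular term removes its dependence on the number of opponents.

**Theorem 5.** *For every $0<\epsilon<1/2$ there is a constant $C$ such that the following holds for any number of candidates. If $k\ge Cn^{1/3}$, a randomized polynomial-time algorithm returns a set $S$ of at most $k$ seeds such that*
$$m_C(S,y)\ge\Big(1-\frac1e-\epsilon\Big)\max_{|S'|\le k}\mathrm{MOV}_C(S')$$
*with probability at least $1-\epsilon$ over $S$ and $y$.*

*Proof.* Fix $S$ and $y$, and write $F=f(S,y,V_{c_*}^2)$ and $F_j=f(S,y,A_j)$. Then $F=\sum_jF_j$ and $m_C=\min_j(F+F_j+d_j)$. Order the opponents so that $d_1\le d_2\le\cdots$. Put $t=\lceil1/\epsilon\rceil$, and let $m'$ be the same minimum over $j\le\min\{t,\ell\}$.

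If $\ell\le t$, then $m'=m_C$. Otherwise, some $j\le t$ has $F_j\le F/t$. Every $i>t$ then satisfies $m'\le F+F/t+d_i$. Since $F\le m'$, in both cases
$$(1-\epsilon)m'\le m_C\le m'.$$

The objective $m'$ has at most $t$ groups. Group $j$ is $V_{c_*}^2$ with the members of $A_j$ counted twice. If there is just one group, duplicate it. For large $C$, the assumption $k\ge Cn^{1/3}$ makes both $k$ and $\kappa$ large enough for Theorem 2 to give the ratio $1-1/e-\epsilon$. Its benchmark is at least $\max_{S'}\mathbb E\,m'(S',y)\ge\max_{S'}\mathrm{MOV}_C(S')$. Rescaling $\epsilon$ completes the proof. ∎

The constant $1-1/e$ is optimal in this budget range. A single block whose elements support the only opponent is a hard two-candidate instance with $k=\Theta(n)$.

## 7 Conclusion

We determined, up to a constant factor, how well an attacker can approximate the gain against the strongest opponent when $\ell$, $k/\ell$ and $n/k$ are all polynomially large. In this range, a constant ratio requires a budget of order $n^{1/3}(\ell\ln\ell)^{2/3}$. Below that budget, the best ratio falls with the cube of the number of seeds.

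We do not determine the exact ratio for a fixed number of opponents and a small budget, or for $\mathrm{MOV}_C$ with fewer than $n^{1/3}$ seeds. Our hard networks are directed and have long paths, so better guarantees may be possible on undirected or shallow networks.

## References

[1] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] I. Benjamini, O. Schramm and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. STOC, 2005.

[3] C. Borgs, M. Brautbar, J. Chayes and B. Lucier. Maximizing social influence in nearly optimal time. SODA, 2014.

[4] M. Castiglioni, D. Ferraioli, N. Gatti and G. Landriani. Election manipulation on social networks: seeding, edge removal, edge addition. *JAIR* 71, 2021.

[5] C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.

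[6] Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. EC, 2019.

[7] F. Corò, E. Cruciani, G. D'Angelo and S. Ponziani. Exploiting social influence to control elections based on scoring rules. IJCAI, 2019.

[8] V. Dewan and S. Muirhead. Upper bounds on the one-arm exponent for dependent percolation models. *Probability Theory and Related Fields*, 2023.

[9] H. Duminil-Copin, A. Raoufi and V. Tassion. Sharp phase transition for random-cluster and Potts models via decision trees. *Annals of Mathematics*, 2019.

[10] U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

[11] G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[12] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960. See also [1, Chapter 6].

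[13] X. He and D. Kempe. Robust influence maximization. KDD, 2016.

[14] T. Hutchcroft. New critical exponent inequalities for percolation and the random cluster model. *Probability and Mathematical Physics*, 2020.

[15] Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. STOC, 2020.

[16] M. Kapralov, I. Post and J. Vondrák. Online submodular welfare maximization: greedy is optimal. SODA, 2013. arXiv:1204.1025.

[17] R. O'Donnell, M. Saks, O. Schramm and R. Servedio. Every decision tree has an influential variable. FOCS, 2005.

[18] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 2007.

[19] G. Sadeh, E. Cohen and H. Kaplan. Sample complexity bounds for influence maximization. ITCS, 2020.

[20] F. Spaeh, T. Haris, A. Ene and H. L. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

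[21] R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. NeurIPS, 2018.

[22] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 1985.

[23] B. Wilder and Y. Vorobeychik. Controlling elections through social influence. AAMAS, 2018. arXiv:1711.08615.

[24] P. Zhang, W. Chen, X. Sun, Y. Wang and J. Zhang. Minimizing seed set selection with probabilistic coverage guarantee in a social network. KDD, 2014.

[25] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

## A Proofs

We include the standard arguments for the two facts used in Section 4.2.

*Proof of Fact A.* Run the tree on $\omega$, and let $\omega'$ be an independent copy. Obtain $\omega^{(t)}$ from $\omega$ by replacing the first $t$ queried bits with their values in $\omega'$. Conditional on the whole run, the final hybrid $\omega^{\mathrm{fin}}$ has the original product law. It is therefore independent of $X$, and
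$$|\mathrm{Cov}(X,1_F)|=\Big|\mathbb E\big[(X-\tfrac12)\big(1_F(\omega)-1_F(\omega^{\mathrm{fin}})\big)\big]\Big|\le\frac12\sum_t\mathbb E\big|1_F(\omega^{(t-1)})-1_F(\omega^{(t)})\big|.$$

Condition on the first $t-1$ answers, and suppose that the next query is bit $i$, which equals 1 with probability $p_i$. Then $\omega^{(t-1)}$ has the original product law, and $\omega^{(t)}$ resamples its $i$th bit. The conditional expected difference is $2p_i(1-p_i)\Pr[i\text{ is pivotal for }F]$. Since $F$ is monotone, this equals $2|\mathrm{Cov}(\omega_i,1_F)|$. Summing over $t$ proves the claim. ∎

*Proof of Fact B.* Let $p_i(t)$ have $e^{-t}$ times the odds of $p_i$. For $0\le t\le\eta$, we have $p_i(t)\le e^\eta q_i$. Differentiating the binary relative entropy gives
$$\mathrm{kl}(q_i\,\|\,p_i)=\int_0^\eta t\,p_i(t)(1-p_i(t))\,dt\le\tfrac12e^\eta\eta^2q_i\le\eta^2q_i.$$
Let $P$ and $Q$ be the laws of the run, including the tree's internal randomness, under $p$ and $q$. The chain rule gives
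$$\mathrm{KL}(Q\,\|\,P)=\sum_i\Pr\nolimits_q[i\text{ is queried}]\,\mathrm{kl}(q_i\,\|\,p_i)\le\eta^2Z.$$
Relative entropy does not increase when we observe only $1_F$, and it dominates the squared Hellinger distance. Hence $\big(\sqrt{P(F)}-\sqrt{Q(F)}\big)^2\le\eta^2Z$. ∎
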